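\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\zer}{zer}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Anderson Accelerated Operator Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

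\begin{abstract}
Convex-nonconvex (CNC) regularized least squares problems can be solved by operator splitting, and Anderson acceleration often makes these solvers much faster. Heng, Liu, and Chi proved that a regularized and safeguarded form of the acceleration converges globally for Douglas-Rachford, forward-backward, forward-backward-forward, and Davis-Yin splitting. We give a short proof of their theorem under the same hypotheses. One inequality covers all four methods, the acceleration amounts to a summable error, and comparing a limit point with its image finishes the argument. The only result from operator theory that the argument invokes is the existence and continuity of resolvents.
\end{abstract}

\section{Introduction}
Many estimators in statistics and signal processing minimize a penalized sum of squares,
\begin{equation}\label{eq:cost}
\min_{x\in\Real^p}\quad \frac12\norm{y-Ax}^2+\lambda\psi(x).
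\end{equation}
A convex penalty $\psi$ keeps the problem tractable but biases large coefficients toward zero. Convex-nonconvex (CNC) regularization reduces this bias with a nonconvex penalty that leaves the total objective convex. Given a convex function $\rho$ and $\gamma\in[0,1]$, the construction of \cite{selesnick} takes
\[
\psi(x)=\rho(x)-\min_{v\in\Real^p}\Big\{\rho(v)+\frac{\gamma}{2\lambda}\norm{A(x-v)}^2\Big\}.
\]

Problem \eqref{eq:cost} then becomes a monotone inclusion. Heng, Liu, and Chi \cite{hlc} solve it with Douglas-Rachford splitting (DRS) \cite{lions}, forward-backward splitting (FBS), forward-backward-forward splitting (FBFS) \cite{tseng}, or Davis-Yin splitting (DYS) \cite{davis}, combined with Anderson acceleration (AA) \cite{anderson}. Their main theorem states that the resulting algorithm, A2OS, converges from every starting point.

Their proof, the only one we know for this theorem, builds on the analysis of DRS by Fu, Zhang, and Boyd \cite{fu}. It tracks accepted and rejected AA steps as two subsequences and shows that the first is infinite. It imports a matrix norm bound and a separate descent estimate for each method. It then bounds the iterates, uses that bound to obtain a recursion for squared distances, and sums the recursion to show that the residuals vanish. Finally, it invokes a convergence theorem for quasi-Fej\'er sequences.

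This paper simplifies the proof in three ways.
\begin{enumerate}
\item We write the four methods in one form and obtain their descent estimates from a single sum of two monotonicity inequalities. No theory of averaged maps and no convergence result for the unaccelerated methods is used.
\item We treat the whole run as the unaccelerated iteration with summable errors. The error bound comes from evaluating the AA least squares objective at zero. The two subsequences and the matrix norm bound disappear.
\item We identify the limit by comparing one limit point with its image. This replaces the squared recursion, the summation of residuals, and the appeal to a quasi-Fej\'er theorem.
\end{enumerate}

\begin{remark}
The tools are classical, and our contribution is the way they are combined. The descent estimates themselves are known \cite{lions,tseng,davis,bc}, and DYS has been analyzed directly from monotonicity in \cite{aragon}. The tolerance of Fej\'er-type methods to summable errors is developed in \cite{combettes} and, for a class that includes FBS and FBFS, in \cite{svaiter}. The limit point argument is that of Edelstein \cite{edelstein} and Diaz and Metcalf \cite{diaz}, also familiar from the theory of paracontractions \cite{elsner}. We prove what we need from these sources.
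\end{remark}

{\bf Organization.} Section~\ref{sec:splitting} sets up the inclusion problem and a common notation for the splitting methods. Section~\ref{sec:aa} describes A2OS and states the theorem. Section~\ref{sec:discuss} records some consequences of the argument. The appendix contains the proofs.

\section{Operator Splitting Methods for CNC}\label{sec:splitting}
\subsection{Concepts from Convex Analysis}
We work in $\Real^N$ with the Euclidean norm. For matrices, $\norm{\cdot}$ is the spectral norm and $\norm{\cdot}_{\rm F}$ is the Frobenius norm. A set-valued operator $\cT$ is \textit{monotone} if $(u-u')^\top(z-z')\ge0$ whenever $u\in\cT z$ and $u'\in\cT z'$. It is \textit{maximal monotone} if, in addition, it has no proper monotone extension. We write $\zer\cT=\{z:0\in\cT z\}$. A map $\cT:\Real^N\to\Real^N$ is \textit{$\beta$-cocoercive}, for $\beta>0$, if
\[
(\cT z-\cT z')^\top(z-z')\ge\beta\norm{\cT z-\cT z'}^2\quad\forall z,z'.
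\]
Such a map is $1/\beta$-Lipschitz.

Let $\cT$ be maximal monotone and $\mu>0$. By Minty's theorem, for every $z$ there is exactly one point $a$ with $z-a\in\mu\cT a$, and the \textit{resolvent} $\cJ_{\mu\cT}:z\mapsto a$ is $1$-Lipschitz \cite[Chapter 23]{bc}.

\subsection{CNC as Monotone Inclusion}
We consider the problems of finding $z\in\Real^N$ with
\begin{equation}\label{eq:inclusion}
0\in\cP z+\cQ z\qquad\text{or}\qquad 0\in\cP z+\cQ z+\cR z.
\end{equation}
The saddle point conditions for \eqref{eq:cost} have the first form \cite{selesnick,hlc}, with $N=2p$, $z=(x,v)$, and
\begin{align*}
\cP(x,v)&=(K\otimes A^\top A)\begin{bmatrix}x\\v\end{bmatrix}-\begin{bmatrix}A^\top y\\0\end{bmatrix},\\
K&=\begin{bmatrix}1-\gamma&\gamma\\-\gamma&\gamma\end{bmatrix},\qquad
\cQ(x,v)=\begin{bmatrix}\lambda\partial\rho(x)\\\lambda\partial\rho(v)\end{bmatrix}.
\end{align*}
A second penalty, or a constraint confining $x$ to a nonempty closed convex set, contributes a further subdifferential $\cR$. We take $A\neq0$ and all penalties proper, closed, and convex. The next statement is known \cite{selesnick,hlc}. We include a brief proof so that the CNC case is also self-contained.

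\begin{proposition}\label{prop:cnc}
\textit{The CNC operators $\cP$, $\cQ$, and $\cR$ are maximal monotone, and $\cP$ is $L$-Lipschitz with $L=\norm{K}\norm{A}^2$. For $\gamma<1$, $\cP$ is $\beta$-cocoercive with $\beta=\min\{1,\frac{1-\gamma}{\gamma}\}/\norm{A}^2$, where the minimum is $1$ if $\gamma=0$.}
\end{proposition}

\subsection{Operator Splitting Methods}
From here on the operators are arbitrary, subject to the usual conditions under which \cite{hlc} runs each method.

\begin{assumption}\label{as:step}
The operators in \eqref{eq:inclusion} are maximal monotone and the step size $\mu$ is positive. For FBS and DYS, $\cP$ is $\beta$-cocoercive and $\mu<2\beta$. For FBFS, $\cP:\Real^N\to\Real^N$ is $L$-Lipschitz and $\mu L<1$.
\end{assumption}

Assign a pair of operators to each method by
\[
(\cU,\cV)=\begin{cases}(\cP,0)&\text{for DRS},\\(0,\cP)&\text{for FBS and FBFS},\\(\cR,\cP)&\text{for DYS}.\end{cases}
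\]
In every case the task is to find a point of $\zer(\cU+\cV+\cQ)$. Given $z$, let
\begin{equation}\label{eq:abd}
a=\cJ_{\mu\cU}z,\quad b=\cJ_{\mu\cQ}(2a-z-\mu\cV a),\quad d=a-b.
\end{equation}
We write $a(z)$, $b(z)$, and $d(z)$ when the argument matters. One step of the method is then
\begin{equation}\label{eq:F}
F(z)=\begin{cases}z-d&\text{for DRS, FBS, DYS},\\ z-d+\mu(\cP a-\cP b)&\text{for FBFS}.\end{cases}
\end{equation}
Note that $a=z$ and $z-d=b$ for FBS and FBFS. The map $F$ is Lipschitz, since it is built from Lipschitz maps. Setting $\theta=2$ for FBFS and $\theta=1$ otherwise, we read off from \eqref{eq:F} and $\mu L<1$ that
\begin{equation}\label{eq:theta}
\norm{z-F(z)}\le\theta\norm{d(z)}.
\end{equation}

\section{Anderson Acceleration}\label{sec:aa}
AA extrapolates from several recent steps of a fixed point iteration \cite{anderson}. Without modification it can cycle even when the underlying iteration converges \cite{mai}. Zhang, O'Donoghue, and Boyd \cite{zhang} obtained global convergence for type-I AA by accepting an extrapolated point only when the residual is below a summable threshold. Fu et al.\ \cite{fu} paired this test with a regularized type-II step, and A2OS uses both devices. Themelis and Patrinos \cite{supermann} analyzed a related framework for averaged maps, in which arbitrary steps of length at most a multiple of the residual are allowed once the residual has dropped enough. Their analysis also passes through quasi-Fej\'er monotonicity and square summable residuals.

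More recent work studies other acceptance tests. Bian and Li \cite{bian} use a nonmonotone residual test and prove that the residuals vanish for nonexpansive maps. Chen, Kelley, and Wang \cite{ckw} accept an AA point for a projection method only if it lies within a geometrically decaying distance of the unaccelerated point. Their test enforces directly the kind of summable deviation that we derive for A2OS.

\subsection{Standard Form of AA}
Let $g^k=z^k-F(z^k)$, fix a memory size $M$, and put $m=\min\{k,M\}$. Let $S_k$ and $Y_k$ have columns $z^{j+1}-z^j$ and $g^{j+1}-g^j$, respectively, for $j=k-m,\dots,k-1$. The columns of $S_k-Y_k$ are thus $F(z^{j+1})-F(z^j)$. For coefficients $\zeta^k\in\Real^m$, the AA candidate is
\begin{equation}\label{eq:candidate}
z^{k+1}_{\rm AA}=F(z^k)-(S_k-Y_k)\zeta^k.
\end{equation}
Collecting terms gives the form $\sum_{j=0}^m\alpha_jF(z^{k-m+j})$ used in \cite{hlc}, with $\alpha_0=\zeta^k_0$, $\alpha_j=\zeta^k_j-\zeta^k_{j-1}$ for $0<j<m$, and $\alpha_m=1-\zeta^k_{m-1}$. Standard AA chooses $\zeta^k$ to minimize $\norm{g^k-Y_k\zeta}$.

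\subsection{Regularization and Safeguarding}
Let $\sigma_k=(\norm{S_k}_{\rm F}^2+\norm{Y_k}_{\rm F}^2)^{1/2}$. A2OS takes $\zeta^k$ to be the least norm solution of
\begin{equation}\label{eq:ridge}
\min_{\zeta\in\Real^m}\quad\norm{g^k-Y_k\zeta}^2+\eta\sigma_k^2\norm{\zeta}^2.
\end{equation}
If $i$ candidates have been accepted so far, it accepts the next one when
\begin{equation}\label{eq:guard}
\theta\norm{d(z^k)}\le D\norm{g^0}(i+1)^{-1-\epsilon}.
\end{equation}
This single test expresses both safeguards of \cite{hlc}. Indeed, $d(z^k)=g^k$ for DRS, FBS, and DYS, while for FBFS $d(z^k)$ is the forward-backward residual denoted there by $g^k_{\rm FBS}$.

\subsection{Main Algorithm}
Algorithm~\ref{alg:a2os} is \cite[Algorithm 1]{hlc} in the present notation.

\begin{algorithm}[htbp]
\caption{A2OS}\label{alg:a2os}
\begin{algorithmic}[1]
\REQUIRE A map $F$ from \eqref{eq:F}, a point $z^0\in\Real^N$, constants $\eta,D,\epsilon>0$, and an integer $M\ge1$.
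\STATE Set $z^1=F(z^0)$ and $i=0$.
\FOR{$k=1,2,\dots$}
\STATE Form $z^{k+1}_{\rm AA}$ from \eqref{eq:candidate} and \eqref{eq:ridge}.
\IF{\eqref{eq:guard} holds}
\STATE $z^{k+1}=z^{k+1}_{\rm AA}$, $i=i+1$.
\ELSE
\STATE $z^{k+1}=F(z^k)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state the main theorem of \cite{hlc}.

\begin{theorem}\label{thm:main}
\textit{Let Assumption~\ref{as:step} hold, and let the inclusion addressed by the chosen method have a solution. For all $z^0$, all $\eta,D,\epsilon>0$, and all integers $M\ge1$, the iterates of Algorithm~\ref{alg:a2os} converge to a point $z^*$ such that $a(z^*)$ is a solution. That is,
\begin{align*}
z^*&\in\zer(\cP+\cQ)&&\text{for FBS and FBFS},\\
\cJ_{\mu\cP}z^*&\in\zer(\cP+\cQ)&&\text{for DRS},\\
\cJ_{\mu\cR}z^*&\in\zer(\cP+\cQ+\cR)&&\text{for DYS}.
\end{align*}}
\end{theorem}

\section{Discussion}\label{sec:discuss}
The proof in Appendix~\ref{sec:proof} uses the acceleration only through the bound $\sum_k\norm{z^{k+1}-F(z^k)}<\infty$. It therefore applies unchanged if the memory varies or grows without bound, or if $(i+1)^{-1-\epsilon}$ is replaced by any nonnegative summable sequence. Two intermediate steps of the earlier proof now follow from the conclusion. The residuals vanish by continuity, and so, when $g^0\ne0$, the test \eqref{eq:guard} is passed infinitely often.

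The argument also permits less frequent testing. By \eqref{eq:dev} below, an AA step has length at most $(1+2/\sqrt\eta)\norm{g^k}$. Since $F$ is Lipschitz, such a step enlarges the residual by at most a fixed factor. Suppose that $i$ counts passed tests, that each passed test authorizes at most a fixed number of consecutive AA steps, and that no other AA steps are taken. Then the errors remain summable and the theorem still holds.

The last step of the proof uses compactness. It is thus confined to finite dimensions, which is the setting of the theorem, and it gives no rate of convergence.

\appendix
\subsection{Proof of Proposition~\ref{prop:cnc}}
\begin{proof}
Let $(x,v)$ be the difference of two points and $\Delta$ the difference of their images under $\cP$. Put $s=Ax$, $t=Av$, and $u=(1-\gamma)s+\gamma t$. Then $\Delta=(A^\top u,\gamma A^\top(t-s))$, so
\begin{align*}
\Delta^\top(x,v)&=(1-\gamma)\norm{s}^2+\gamma\norm{t}^2\\
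&=\norm{u}^2+\gamma(1-\gamma)\norm{t-s}^2,\\
\norm{\Delta}^2&\le\norm{A}^2\big(\norm{u}^2+\gamma^2\norm{t-s}^2\big).
\end{align*}
The identity gives monotonicity, and comparing coefficients gives cocoercivity. The Lipschitz constant is $\norm{K\otimes A^\top A}=\norm{K}\norm{A}^2$. Finally, continuous monotone maps on $\Real^N$ and subdifferentials of proper closed convex functions are maximal monotone \cite[Chapter 20]{bc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $\Omega=\{z:d(z)=0\}$. The following lemma contains all that we need about the splitting methods.

\begin{lemma}\label{lem:descent}
\textit{Under Assumption~\ref{as:step}, $a(\Omega)=\zer(\cU+\cV+\cQ)$, and there is $\kappa>0$ such that, for all $z\in\Real^N$ and $w\in\Omega$,}
\begin{equation}\label{eq:descent}
\norm{z-w}^2\ge\norm{F(z)-w}^2+\kappa\norm{d(z)}^2.
\end{equation}
\end{lemma}

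\begin{proof}
The points $a$ and $b$ in \eqref{eq:abd} are characterized by
\begin{equation}\label{eq:graph}
z-a\in\mu\cU a,\qquad (a-b)-(z-a)-\mu\cV a\in\mu\cQ b.
\end{equation}
If $a=b$, adding these shows that $0\in(\cU+\cV+\cQ)a$. Conversely, if $u\in\cU a$ and $-u-\cV a\in\cQ a$, then \eqref{eq:graph} holds with $z=a+\mu u$ and $b=a$. This proves the first claim.

Now fix $z$ and $w\in\Omega$, let $\bar a=a(w)=b(w)$, and put
\[
r=(z-a)-(w-\bar a),\qquad c=\mu(\cV a-\cV\bar a).
\]
Comparing \eqref{eq:graph} at $z$ and at $w$, monotonicity of $\cU$ and $\cQ$ gives
\[
r^\top(a-\bar a)\ge0,\qquad(d-r-c)^\top(b-\bar a)\ge0.
\]
Since $b-\bar a+r=z-d-w$, the sum of these inequalities is $d^\top(z-d-w)\ge c^\top(b-\bar a)$. Expanding $\norm{(z-d-w)+d}^2$, we obtain
\begin{equation}\label{eq:master}
\norm{z-w}^2\ge\norm{z-d-w}^2+\norm{d}^2+2c^\top(b-\bar a).
\end{equation}

For DRS, $c=0$, so \eqref{eq:master} is \eqref{eq:descent} with $\kappa=1$.

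For FBS and DYS, write $b-\bar a=(a-\bar a)-d$. Cocoercivity and completing the square give
\[
c^\top(b-\bar a)\ge\frac{\beta}{\mu}\norm{c}^2-c^\top d\ge-\frac{\mu}{4\beta}\norm{d}^2,
\]
so we may take $\kappa=1-\mu/(2\beta)$.

For FBFS, we have $z-d=b$, $\bar a=w$, and $F(z)=b+e$ with $e=\mu(\cP a-\cP b)$. As $c-e=\mu(\cP b-\cP w)$, monotonicity of $\cP$ gives $c^\top(b-w)\ge e^\top(b-w)$. The right side of \eqref{eq:master} is therefore at least $\norm{b+e-w}^2-\norm{e}^2+\norm{d}^2$. Since $\norm{e}\le\mu L\norm{d}$, we may take $\kappa=1-\mu^2L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that the errors $\delta_k=\norm{z^{k+1}-F(z^k)}$ are summable. The objective in \eqref{eq:ridge} is no larger at $\zeta^k$ than at $0$, so $\eta\sigma_k^2\norm{\zeta^k}^2\le\norm{g^k}^2$. By \eqref{eq:candidate},
\begin{equation}\label{eq:dev}
\norm{z^{k+1}_{\rm AA}-F(z^k)}\le2\sigma_k\norm{\zeta^k}\le\frac{2}{\sqrt\eta}\norm{g^k}.
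\end{equation}
We have $\delta_k=0$ unless the candidate is accepted, and each value of $i$ is used by at most one acceptance. Hence \eqref{eq:dev}, \eqref{eq:theta}, and \eqref{eq:guard} give
\[
\sum_{k=0}^\infty\delta_k\le\frac{2D\norm{g^0}}{\sqrt\eta}\sum_{i=0}^\infty(i+1)^{-1-\epsilon}<\infty.
\]

For any $w\in\Omega$, \eqref{eq:descent} gives $\norm{z^{k+1}-w}\le\norm{z^k-w}+\delta_k$. Thus $\norm{z^k-w}+\sum_{j\ge k}\delta_j$ is nonincreasing, and so
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\norm{z^k-w}\ \text{ exists for every }w\in\Omega.
\end{equation}

A solution exists, so Lemma~\ref{lem:descent} provides some $w\in\Omega$. By \eqref{eq:limit} the iterates are bounded, and a subsequence $z^{k_j}$ converges to a point $z^*$. Since $F$ is continuous and $\delta_k\to0$, we also have $z^{k_j+1}\to F(z^*)$. By \eqref{eq:limit}, the limit points $z^*$ and $F(z^*)$ are equally far from $w$. Then \eqref{eq:descent} forces $d(z^*)=0$, that is, $z^*\in\Omega$.

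We may therefore apply \eqref{eq:limit} with $w=z^*$. The limit is zero along the subsequence, so $z^k\to z^*$. By Lemma~\ref{lem:descent}, $a(z^*)$ is a solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{selesnick}
I.~W. Selesnick, ``Sparse regularization via convex analysis,'' \emph{IEEE Transactions on Signal Processing}, vol.~65, pp. 4481--4494, 2017.

\bibitem{hlc}
Q.~Heng, X.~Liu, and E.~C. Chi, ``Anderson accelerated operator splitting methods for convex-nonconvex regularized problems,'' arXiv:2502.14269, 2025.

\bibitem{lions}
P.-L. Lions and B.~Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM Journal on Numerical Analysis}, vol.~16, no.~6, pp. 964--979, 1979.

\bibitem{tseng}
P.~Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM Journal on Control and Optimization}, vol.~38, no.~2, pp. 431--446, 2000.

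\bibitem{davis}
D.~Davis and W.~Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued and Variational Analysis}, vol.~25, pp. 829--858, 2017.

\bibitem{anderson}
D.~G. Anderson, ``Iterative procedures for nonlinear integral equations,'' \emph{Journal of the ACM}, vol.~12, no.~4, pp. 547--560, 1965.

\bibitem{fu}
A.~Fu, J.~Zhang, and S.~Boyd, ``Anderson accelerated Douglas-Rachford splitting,'' \emph{SIAM Journal on Scientific Computing}, vol.~42, no.~6, pp. A3560--A3583, 2020.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{aragon}
F.~J. Arag\'on-Artacho and D.~Torregrosa-Bel\'en, ``A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes,'' arXiv:2108.01318, 2021.

\bibitem{combettes}
P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Studies in Computational Mathematics}. Elsevier, 2001, vol.~8, pp. 115--152.

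\bibitem{svaiter}
B.~F. Svaiter, ``A class of Fej\'er convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method,'' arXiv:1204.1353, 2012.

\bibitem{edelstein}
M.~Edelstein, ``A remark on a theorem of M. A. Krasnoselski,'' \emph{American Mathematical Monthly}, vol.~73, pp. 509--510, 1966.

\bibitem{diaz}
J.~B. Diaz and F.~T. Metcalf, ``On the set of subsequential limit points of successive approximations,'' \emph{Transactions of the American Mathematical Society}, vol.~135, pp. 459--485, 1969.

\bibitem{elsner}
L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numerische Mathematik}, vol.~62, pp. 305--319, 1992.

\bibitem{mai}
V.~Mai and M.~Johansson, ``Anderson acceleration of proximal gradient methods,'' in \emph{International Conference on Machine Learning}, 2020, pp. 6620--6629.

\bibitem{zhang}
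J.~Zhang, B.~O'Donoghue, and S.~Boyd, ``Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations,'' \emph{SIAM Journal on Optimization}, vol.~30, no.~4, pp. 3170--3197, 2020.

\bibitem{supermann}
A.~Themelis and P.~Patrinos, ``SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, no.~12, pp. 4875--4890, 2019.

\bibitem{bian}
W.~Bian and Z.~Li, ``A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems,'' arXiv:2609.28950, 2026.

\bibitem{ckw}
X.~Chen, C.~T. Kelley, and L.~Wang, ``A projection Anderson acceleration algorithm for non-quasi-monotone variational inequalities with H\"older continuous terms,'' arXiv:2610.18370, 2026.

\end{thebibliography}

\end{document}
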